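\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{Worst-case error constants of the CCBM-based generalized GKB algorithm for inverse Cauchy problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the Cauchy problem for the Laplace equation. The coupled complex boundary method (CCBM) turns it into an operator equation, which Gong, Wang, Huang and Zhang solve by Golub--Kahan bidiagonalization (GKB) and the discrepancy principle. We study the worst-case error of this algorithm when the right-hand side has noise level $\delta$ and the stopping threshold is $\tau\delta$, $\tau>1$. Under a H\"older source condition of order $\nu$, we prove that the best constant in the rate $\delta^\gamma$, $\gamma=2\nu/(2\nu+1)$, is $\max\{(\tau+1)^\gamma,(\tau-1)^{\gamma-1}\}$, provided that either $\nu\le1/2$, or $\tau\ge2$ and $2\nu+1\le(\tau+1)^2$. Examples show that restrictions of this kind are necessary. Under logarithmic source conditions, the best asymptotic constant is $\max\{1,1/(\tau-1)\}$. These results hold for every injective compact operator of infinite rank. On smooth domains, we also obtain the rate $\ln^{-p}(1/\delta)$ for missing data in $H^p$, without a source condition. On a ring, the algorithm is asymptotically minimax on Sobolev balls if and only if $\tau\ge2$.
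\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

We study the recovery of boundary values of a harmonic function from measurements on part of the boundary. Let $\Omega$ be a bounded connected Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$. Its boundary $\Gamma$ is the disjoint union of an accessible part $\Gamma_m$ and an inaccessible part $\Gamma_u$, both with nonempty relative interior.

\begin{problem}\label{prob:cauchy}
From $(\Phi,T)$ on $\Gamma_m$, determine $(\varphi,t)$ on $\Gamma_u$ such that
\[
\left\{\begin{array}{ll}
-\Delta u=0&\text{in }\Omega,\\
\partial_nu=\Phi,\ u=T&\text{on }\Gamma_m,\\
\partial_nu=\varphi,\ u=t&\text{on }\Gamma_u.
\end{array}\right.
\]
\end{problem}

This problem is severely ill-posed \cite{Belg,ARRV}. The coupled complex boundary method (CCBM) \cite{CGH} leads to a compact operator equation $K\phi=f$ for $\phi=\varphi+it$. Gong, Wang, Huang and Zhang \cite{GWHZ} solve it by a generalized Golub--Kahan bidiagonalization (GKB), stopped when the residual reaches $\tau\delta$. Their main result \cite[Theorem 3.11]{GWHZ} is the rate $\mathcal O(\ln^{-p}(1/\delta))$ under the source condition
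\begin{equation}\label{source}
\phi^\dag=(K^*K)^\nu\psi^\dag,\qquad\|\psi^\dag\|\le E,\quad\nu>0,
\end{equation}
together with assumptions on the bidiagonal matrices and on the decay of the residuals.

The GKB iterates are those of LSQR \cite{PS}, that is, of conjugate gradients for the normal equation, and more is known about these. Let $\delta$ bound the noise in $f$, let $\tau>1$, and put
\[
\gamma=\frac{2\nu}{2\nu+1}.
\]
Nemirovskii \cite{Nem} proved that (\ref{source}) alone gives an error of order $E^{1-\gamma}\delta^\gamma$; see also \cite{Hanke} and \cite[Chapter 7]{EHN}. Order optimality has been extended to general source conditions \cite{BM} and to rational Krylov methods \cite{Kin}. Oracle inequalities and comparisons with the gradient flow, up to constant factors, are proved for the prediction error in \cite{HR,HRS}.

These results settle the order of the error, but not its size or its dependence on $\tau$, the one parameter that the user chooses. For a logarithmic rate the size matters: a factor $2$ in the error is made up only by reducing $\delta$ to $\delta^{2^{1/p}}$. Optimal and explicit constants have been studied for linear filter methods \cite{Vai,ST,NST,Hoh,Jahn}. To our knowledge, the best constants have not been determined for the GKB iteration, whose filter depends on the data. We prove the following for the unmodified algorithm, with no assumption on its matrices or residuals.
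\begin{itemize}
\item Let $\nu\le1/2$ and $\tau>1$, or let $\tau\ge2$ and $2\nu+1\le(\tau+1)^2$. Under (\ref{source}), the error is at most
\[
\max\{(\tau+1)^\gamma,(\tau-1)^{\gamma-1}\}\,E^{1-\gamma}\delta^\gamma
\]
for all $\delta>0$, and the constant cannot be lowered (Theorem \ref{thm:holder}). For $\nu=1/2$ the best choice is therefore $\tau=\sqrt2$.
\item Under logarithmic source conditions and for every $\tau>1$, the asymptotic constant is exactly $\max\{1,1/(\tau-1)\}$ times the best one attainable by any method (Theorem \ref{thm:log}(i)).
\item If $\Gamma$ is smooth and $\tau>1$, the rate $\ln^{-p}(1/\delta)$ holds for every $\phi^\dag\in H^p(\Gamma_u)$, $p>0$ (Theorem \ref{thm:log}(ii)). On a ring we find its exact constant (Theorem \ref{thm:ring}).
\end{itemize}
The first two statements hold for every injective compact operator of infinite rank. The lower bounds concern the operator equation, with the noise measured in $f$. On a ring, the examples behind them come from actual Cauchy data.

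We use Nemirovskii's device of removing the smallest zero of the residual polynomial, and the exponential bound for such polynomials from \cite{HR}. The factor $(\tau+1)^\gamma$ is familiar from the discrepancy principle for linear methods \cite[Section 4.3]{EHN}, and a threshold $2$ occurs in Hanke's condition for monotone decay of the error \cite{Hanke97}. The new step is to combine the error, the noise and the orthogonality relation in one quadratic inequality for each singular component. This avoids the losses caused by the triangle inequality.

Section \ref{sec:ccbm} recalls the CCBM and relates Sobolev regularity to the spectrum of $K$. Section \ref{sec:gkb} contains the error estimates. Section \ref{sec:ring} treats the ring and the restrictions on $\tau$ and $\nu$, and Section \ref{sec:con} concludes. Three technical proofs are given in the Appendix.

\section{The CCBM reformulation and Sobolev regularity}\label{sec:ccbm}

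We write $\|\cdot\|_{p,G}$ for the norm of $H^p(G)$ and $a_+=\max\{a,0\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. Let $Q=L^2(\Omega)$, and regard $\mathbf Q_{\Gamma_u}=L^2(\Gamma_u;\mathbb C)$ as a real Hilbert space. The norms of these two spaces carry no subscript.

For $\psi\in L^2(\Gamma;\mathbb C)$, the problem
\begin{equation}\label{robin}
-\Delta\mathbf u=0\ \text{ in }\Omega,\qquad\partial_n\mathbf u+i\mathbf u=\psi\ \text{ on }\Gamma
\end{equation}
has a unique weak solution $\mathbf u[\psi]$, and $\|\mathbf u[\psi]\|_{1,\Omega}\le C\|\psi\|_{0,\Gamma}$ \cite[Proposition 2.2]{CGH}. Extend functions on $\Gamma_m$ or $\Gamma_u$ by zero. Then the CCBM form of Problem \ref{prob:cauchy} is
\begin{equation}\label{opeq}
K\phi=f,\qquad K\phi:=\operatorname{Im}\mathbf u[\phi],\quad f:=-\operatorname{Im}\mathbf u[\Phi+iT].
\end{equation}
The operator $K:\mathbf Q_{\Gamma_u}\to Q$ is compact and injective \cite[Section 2]{GWHZ}. We assume that (\ref{opeq}) has a solution $\phi^\dag\in\mathbf Q_{\Gamma_u}$ and that the available right-hand side $f^\delta\in Q$ satisfies
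\begin{equation}\label{noise}
\|f^\delta-K\phi^\dag\|\le\delta,\qquad\delta>0.
\end{equation}
This is the noise level used in the computations of \cite{GWHZ}. Errors of size $\delta_0$ in $\Phi,T\in L^2(\Gamma_m)$ give (\ref{noise}) with $\delta=C\delta_0$.

Let $K\tilde v_j=\sigma_j\tilde u_j$, $\sigma_1\ge\sigma_2\ge\dots>0$, be a singular system. Denote by $P_\sigma$ the orthogonal projection onto the closed span of $\{\tilde v_j:\sigma_j\le\sigma\}$. For smooth $\Gamma$, let $H^p(\Gamma_u)$ consist of the restrictions of functions in $H^p(\Gamma;\mathbb C)$, with the quotient norm.

\begin{proposition}\label{prop:sobolev}
Let $\Gamma$ be of class $C^\infty$ and $p>0$. There is a constant $C=C(\Omega,\Gamma_m,p)$ such that
\[
\|P_\sigma\phi\|\le C\ln^{-p}(1/\sigma)\,\|\phi\|_{p,\Gamma_u},\qquad\phi\in H^p(\Gamma_u),\quad0<\sigma\le1/2.
\]
\end{proposition}

This is a spectral version, for the CCBM operator, of logarithmic stability estimates such as those in \cite{ARRV,Bour,CT}. Its proof is in Appendix A.1.

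\section{The generalized GKB iterative method and its worst-case error}\label{sec:gkb}

Except in Theorem \ref{thm:log}(ii), $K$ may be any injective compact operator of infinite rank between real Hilbert spaces.

\subsection{The generalized GKB process and its residual polynomials}

Starting from $\mathsf p_0=0$ and $b_1\mathsf v_1=f^\delta$, the process computes
\[
a_j\mathsf p_j=K^*\mathsf v_j-b_j\mathsf p_{j-1},\qquad b_{j+1}\mathsf v_{j+1}=K\mathsf p_j-a_j\mathsf v_j,
\]
where the positive scalars normalize the vectors. The iterate $\phi_k^\delta$ minimizes $\|K\phi-f^\delta\|$ over the span of $\mathsf p_1,\dots,\mathsf p_k$, which is
\[
\operatorname{span}\{(K^*K)^iK^*f^\delta:0\le i<k\};
\]
see \cite[Section 3.1]{GWHZ}. We use only minimality over this Krylov space, so the process is allowed to terminate. We put $\phi_0^\delta=0$.

For $j\ge1$ set
\begin{gather*}
\lambda_j=\sigma_j^2,\qquad x_j=(\phi^\dag,\tilde v_j),\qquad d_j=(\phi_k^\delta-\phi^\dag,\tilde v_j),\\
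y_j=(f^\delta,\tilde u_j),\qquad\varepsilon_j=y_j-\sigma_jx_j.
\end{gather*}
Set also $\lambda_0=x_0=d_0=0$, and let $y_0=\varepsilon_0$ be the norm of the component of $f^\delta$ in $\operatorname{Ker}K^*$. \emph{We usually omit the index $j$.} Functions of $\lambda$ are then evaluated at $\lambda_j$, and $\sum$ runs over $j\ge0$. Thus $y=\sqrt\lambda\,x+\varepsilon$ and $\sum\varepsilon^2\le\delta^2$.

Fix $k\ge1$ such that the residual decreases strictly in step $k$. We recall some standard facts \cite[Chapter 2]{Hanke}. For $i\le k$ we have $f^\delta-K\phi_i^\delta=r_i(KK^*)f^\delta$, where $r_i$ has degree $i$ and $r_i(0)=1$. It minimizes $\sum r_i^2y^2$ among polynomials of degree at most $i$ with value $1$ at $0$, and
\[
\sum\lambda\,r_i\,\pi\,y^2=0\qquad\text{for every polynomial $\pi$ of degree less than $i$}.
\]
The zeros $\theta_1<\dots<\theta_k$ of $r_k$ are positive, and the zeros $\theta_i'$ of $r_{k-1}$ satisfy $\theta_i<\theta_i'<\theta_{i+1}$. We put $\theta_2=\infty$ if $k=1$.

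Define
\begin{gather*}
\rho=\sum_{i=1}^k\frac1{\theta_i},\qquad s=\rho\lambda,\qquad z=\frac\lambda{\theta_1},\qquad v=s-z=\sum_{i=2}^k\frac\lambda{\theta_i},\\
q=\prod_{i=2}^k\Big(1-\frac\lambda{\theta_i}\Big),\qquad\eta=qy.
\end{gather*}
Then $r_k=(1-z)q$. Orthogonality and the product form give
\begin{gather}
\sum z(1-z)\eta^2=0,\label{orth}\\
(1-v)_+\le q\le e^{-v}\qquad\text{for }\lambda\le\theta_2.\label{qbound}
\end{gather}
The preceding residual satisfies
\begin{equation}\label{prev}
\|K\phi_{k-1}^\delta-f^\delta\|^2\le\sum\eta^2,\qquad
\|K\phi_{k-1}^\delta-f^\delta\|^2\le\sum_{\lambda<\theta_2}qy^2.
\end{equation}
The first bound is the minimality of $r_{k-1}$. The second is an equality if $k=1$. If $k\ge2$, we follow \cite{Nem} and put $\tilde q=r_{k-1}/(1-\lambda/\theta_1')$. Orthogonality gives $\sum r_{k-1}^2y^2=\sum r_{k-1}\tilde qy^2$, and the terms with $\lambda\ge\theta_1'$ are nonpositive. For $\lambda<\theta_1'$ we have $0\le\tilde q\le1$, and $0\le r_{k-1}\le q$ by interlacing. Since $q\ge0$ up to $\theta_2$, the bound follows.

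All our upper bounds start from the quantity
\[
G=d^2-\rho\varepsilon^2+\rho z(1-z)\eta^2,
\]
whose last term has sum zero by (\ref{orth}).

\begin{lemma}\label{lem:point}
For every component,
\[
G\le\begin{cases}
(1-z)q\,x^2-\rho(1-z)^2\eta^2,&\lambda\le\theta_1,\\
(1-z)q^2x^2-\rho(1-z)^2\eta^2,&\theta_1<\lambda\le\theta_2,\\
-\rho z(z-1)(1-1/s)\eta^2,&\lambda>\theta_2.
\end{cases}
\]
In particular, $G\le e^{-s}x^2$.
\end{lemma}

\begin{proof}
Write $r_k=1-\lambda g$, so that $g(0)=\rho$ and $d=-r_kx+\sqrt\lambda\,g\varepsilon$. Expanding the squares gives
\[
d^2=r_kx^2+g\varepsilon^2-gr_ky^2.
\]
Let $\lambda\le\theta_1$. Since $r_k\ge1-s$, we have $g\le\rho$. By (\ref{qbound}), $1-q\ge vq$, so $\lambda g=1-q+zq\ge sq$. Thus $g\ge\rho q$ and $gr_ky^2\ge\rho(1-z)\eta^2$. This proves the first case.

Let $\lambda>\theta_1$. From $\sqrt\lambda\,d=\varepsilon-(1-z)\eta$ we get
\[
\lambda d^2=z\varepsilon^2+(1-z)(\eta-\varepsilon)^2-z(1-z)\eta^2.
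\]
As $z\le s$, it follows that
\begin{equation}\label{high}
\lambda G\le(1-z)\big[(\eta-\varepsilon)^2+z(s-1)\eta^2\big].
\end{equation}
Dropping the first square proves the third case. In the second case $0\le q\le1$ and $q\sqrt\lambda\,x=q(\eta-\varepsilon)+(1-q)\eta$. Convexity and (\ref{qbound}) give
\[
q^2\lambda x^2\le(\eta-\varepsilon)^2+v\eta^2.
\]
Insert this and $z(s-1)=v+s(z-1)$ into (\ref{high}). The last assertion holds because $(1-z)q\le e^{-s}$ for $\lambda\le\theta_1$, while $G\le0$ for $\lambda>\theta_1$.
\end{proof}

\subsection{Discrepancy principle and error estimation}

\noindent\textbf{Discrepancy principle:} Fix $\tau>1$. Let $k=k(\delta)$ be the first integer $k\ge0$ with
\begin{equation}\label{dp}
\|K\phi_k^\delta-f^\delta\|\le\tau\delta.
\end{equation}

Comparison with the polynomials $(1-\lambda/\lambda_1)^k$ shows that the residual norms tend to $y_0\le\delta$, so $k(\delta)$ is finite. From now on $k=k(\delta)$, and $\rho=0$ if $k=0$. We abbreviate
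\[
\mathrm{Err}=\|\phi_{k(\delta)}^\delta-\phi^\dag\|,\qquad N=(\tau+1)^2,\qquad\kappa=\min\{\tau-1,1\}.
\]
For $t\ge0$ define
\begin{gather*}
\Psi_N(t)=\max_{0\le b\le t}\Big(1-\frac bN\Big)e^{b-t}=\begin{cases}1-t/N,&t\le N-1,\\e^{N-1-t}/N,&t\ge N-1,\end{cases}\\
\chi(t)=\begin{cases}1-t,&t\le1/2,\\1/(4t),&t\ge1/2.\end{cases}
\end{gather*}
The function $\Psi_N(t)$ is decreasing in $t$ and nondecreasing in $N$. With $c_\nu=\max_{t\ge0}t^{2\nu}(1-t)=\gamma^{2\nu}(1-\gamma)$, we have
\begin{equation}\label{power}
t^{2\nu}\Psi_N(t)\le c_\nu N^{2\nu}\ \text{ if }2\nu+1\le N,\qquad
t^{2\nu}\chi(t)\le c_\nu\ \text{ if }\nu\le\tfrac12.
\end{equation}
Indeed, under these conditions both left-hand sides are nonincreasing on the second branch.

The first lemma is useful when $\rho$ is small.

\begin{lemma}\label{lem:small}
For every $S>0$ with $S\ge\rho$,
\begin{equation}\label{oracle}
\mathrm{Err}^2\le\sum\Psi_N(S\lambda)x^2+S\delta^2.
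\end{equation}
\end{lemma}

\begin{proof}
Let $w(\lambda)=(1-(S-\rho)\lambda/N)_+$. If $k\ge1$, then (\ref{orth}) and the monotonicity of $w$ give
\[
\sum wz(1-z)\eta^2=\sum\big(w-w(\theta_1)\big)z(1-z)\eta^2\ge0.
\]
Multiplying $G\le e^{-s}x^2$ by $w$ and summing, we obtain
\[
\sum wd^2\le\sum we^{-\rho\lambda}x^2+\rho\delta^2\le\sum\Psi_N(S\lambda)x^2+\rho\delta^2.
\]
This also holds for $k=0$, where $d=-x$. By (\ref{noise}) and (\ref{dp}), $\sum\lambda d^2\le N\delta^2$. Hence $\sum(1-w)d^2\le(S-\rho)\delta^2$, and we add the two bounds.
\end{proof}

When $\rho$ is large, we use the fact that step $k-1$ did not satisfy (\ref{dp}).

\begin{lemma}\label{lem:large}
Let $k\ge1$ and $0<\alpha\le1/2$. There is a function $F(\lambda)$ such that
\[
\mathrm{Err}^2\le\sum Fx^2+\big(1-(1-\alpha)\kappa^2\big)\rho\delta^2,
\]
where $F\le\chi(\alpha s)$ everywhere and $F\le11e^{-s}$ for $s\ge8$.
\end{lemma}

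\begin{lemma}\label{lem:rho}
Let $k\ge1$ and $0\le b\le1$. Then
\[
\kappa^2\rho\delta^2\le\sum_{\lambda>0}\frac s{1-b+bs^2}\,x^2.
\]
\end{lemma}

These two lemmas are proved in Appendices A.2 and A.3. They lead to estimates that need no source condition.

\begin{theorem}\label{thm:oracle}
Assume (\ref{noise}), and stop the iteration by (\ref{dp}).
\begin{itemize}
\item[(i)] If $\tau\ge2$, then (\ref{oracle}) holds for every $S>0$.
\item[(ii)] For every $\tau>1$ and $\sigma>0$,
\[
\mathrm{Err}^2\le\frac{\|P_\sigma\phi^\dag\|^2}{\kappa^2}+\frac{\sqrt2\,(\tau+1)}\kappa\,\|\phi^\dag\|\,\frac\delta\sigma.
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $S<\rho$, Lemma \ref{lem:large} with $\alpha=S/(2\rho)$ gives
\begin{equation}\label{half}
\mathrm{Err}^2\le\sum Fx^2+(1-\kappa^2)\rho\delta^2+S\delta^2,\qquad F\le\chi(S\lambda/2).
\end{equation}

(i) By Lemma \ref{lem:small} we may assume $S<\rho$. Here $\kappa=1$ and $N\ge9$, so it suffices to show $F\le\Psi_9(t)$ for $t=S\lambda$. For $t\le8$ we have $\chi(t/2)\le1-t/9$, because $\chi$ is convex and the inequality holds at $t=0$ and $t=8$. For $t\ge8$ we have $s\ge t$, so $F\le11e^{-t}\le e^{8-t}/9$.

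(ii) We claim that, for every $S>0$,
\[
\mathrm{Err}^2\le\kappa^{-2}\sum_{\lambda>0}\min\Big\{1,\frac N{2S\lambda}\Big\}x^2+S\delta^2.
\]
For $S\ge\rho$, this follows from Lemma \ref{lem:small} and (\ref{power}) with $\nu=1/2$. For $S<\rho$, bound $\rho\delta^2$ in (\ref{half}) by Lemma \ref{lem:rho} with $b=1/2$. Both $\chi(S\lambda/2)$ and $2s/(1+s^2)$ are at most $\min\{1,2/(S\lambda)\}$, and $N>4$, so the claim follows. Consequently
\[
\mathrm{Err}^2\le\frac{\|P_\sigma\phi^\dag\|^2}{\kappa^2}+\frac{N\|\phi^\dag\|^2}{2\kappa^2S\sigma^2}+S\delta^2,
\]
and we take the infimum over $S$.
\end{proof}

The matching lower bounds need only one singular function.

\begin{lemma}\label{lem:lower}
Let $j\ge1$, $A>0$, $\tau'>\tau$ and $\phi^\dag=A\tilde v_j$.
\begin{itemize}
\item[(i)] For $\delta=A\sigma_j/(\tau+1)$, some $f^\delta$ with (\ref{noise}) gives $\mathrm{Err}=A$.
\item[(ii)] For $\delta=A\sigma_j/(\tau'-1)$, some $f^\delta$ with (\ref{noise}) gives $\mathrm{Err}=A/(\tau'-1)$.
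\item[(iii)] For $\delta\ge A\sigma_j$, every reconstruction method has a worst-case error of at least $A$ on $\{\pm A\tilde v_j\}$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) take $f^\delta=\tau\delta\tilde u_j$, so that $k=0$. In (ii) take $f^\delta=\tau'\delta\tilde u_j$. Then $k=1$, $K\phi_1^\delta=f^\delta$ and $\mathrm{Err}=\delta/\sigma_j$. In (iii), $f^\delta=0$ is admissible for both solutions.
\end{proof}

For a set $\mathcal M$, let $\mathcal E(\delta,\mathcal M)$ be the supremum of $\mathrm{Err}$ over $\phi^\dag\in\mathcal M$ and all $f^\delta$ with (\ref{noise}). For $E>0$, let $\mathcal M_{\nu,E}$ be the set defined by (\ref{source}), and put
\begin{gather*}
C^*(\tau,\nu)=\limsup_{\delta\to0}\frac{\mathcal E(\delta,\mathcal M_{\nu,E})}{E^{1-\gamma}\delta^\gamma},\\
C(\tau,\nu)=\max\{(\tau+1)^\gamma,(\tau-1)^{\gamma-1}\}.
\end{gather*}
We can now state the main result.

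\begin{theorem}\label{thm:holder}
Suppose that
\[
0<\nu\le\tfrac12,\ \ \tau>1,\qquad\text{or}\qquad\tau\ge2,\ \ 1<2\nu+1\le(\tau+1)^2.
\]
Under (\ref{source}) and (\ref{noise}), the generalized GKB method with stopping rule (\ref{dp}) satisfies
\begin{equation}\label{main}
\|\phi_{k(\delta)}^\delta-\phi^\dag\|\le C(\tau,\nu)\,E^{1-\gamma}\delta^\gamma\qquad\text{for all }\delta>0,
\end{equation}
and $C^*(\tau,\nu)=C(\tau,\nu)$. If instead $\tau\ge2$ and $2\nu+1>(\tau+1)^2$, then (\ref{main}) holds with the constant $(2\nu+1)^{\gamma/2}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:lower}(i) and (ii) with $A=E\sigma_j^{2\nu}$. The two errors are $(\tau+1)^\gamma E^{1-\gamma}\delta^\gamma$ and $(\tau'-1)^{\gamma-1}E^{1-\gamma}\delta^\gamma$. Letting $j\to\infty$ and then $\tau'\downarrow\tau$ gives $C^*\ge C(\tau,\nu)$.

For the upper bound, put
\[
M=\max\{N^{2\nu},\kappa^{-2}\},\qquad B=(ME^2)^{1-\gamma}\delta^{2\gamma},\qquad S=\gamma B/\delta^2.
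\]
Then (\ref{main}) reads $\mathrm{Err}^2\le B$, and (\ref{source}) reads $\sum_{\lambda>0}\lambda^{-2\nu}x^2\le E^2$. In both parameter ranges $2\nu+1\le N$. If $\tau\ge2$ or $\rho\le S$, then (\ref{oracle}) holds, and (\ref{power}) gives
\[
\mathrm{Err}^2\le c_\nu MS^{-2\nu}E^2+S\delta^2=(1-\gamma)B+\gamma B=B.
\]
The same calculation with $\Psi_N\le\Psi_{2\nu+1}$ and $M=(2\nu+1)^{2\nu}$ proves the last assertion of the theorem.

It remains to treat $\nu\le1/2$ and $\rho>S$. Put $\zeta=B/(\rho\delta^2)$. Then $\zeta<1/\gamma$ and
\[
\rho^{-2\nu}E^2=M^{-1}\zeta^{2\nu+1}\rho\delta^2.
\]
Take $b=\nu+1/2$ in Lemma \ref{lem:rho}. Since $1-b+bs^2\ge s^{2b}$, we get $\kappa^2\rho\delta^2\le\rho^{-2\nu}E^2$. Hence $\zeta^{2\nu+1}\ge M\kappa^2\ge1$. Lemma \ref{lem:large}, (\ref{power}) and $\kappa^2\ge1/M$ now give
\[
\frac{\mathrm{Err}^2}{\rho\delta^2}\le h_\alpha(\zeta):=1+\frac{c_\nu\alpha^{-2\nu}\zeta^{2\nu+1}-(1-\alpha)}M,\qquad0<\alpha\le\tfrac12.
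\]
We need an $\alpha$ with $h_\alpha(\zeta)\le\zeta$.

If $1\le\zeta\le1/(2\gamma)$, choose $\alpha=\gamma\zeta$. Then $h_\alpha(\zeta)=1+(\zeta-1)/M\le\zeta$.

If $1/(2\gamma)\le\zeta\le1/\gamma$, choose $\alpha=1/2$. As $h_{1/2}$ is convex, it suffices to check the two endpoints. The left one is covered by the previous case, since $\gamma\le1/2$. At the right one, $M\ge4^\nu$ gives
\[
h_{1/2}(1/\gamma)\le1+\frac{4^\nu}M\,\frac{1-\gamma}\gamma\le\frac1\gamma.\qedhere
\]
\end{proof}

\begin{remark}
For $\nu\le1/2$, the constant is smallest at the root $\tau\in(1,2)$ of $(\tau+1)^{2\nu}(\tau-1)=1$. For $\nu=1/2$ this is $\tau=\sqrt2$, with constant $(1+\sqrt2)^{1/2}\approx1.55$, whereas $\tau=1.01$ has constant $10$. For $\tau=2$ the constant is $3^\gamma$ for all $\nu\le4$.
\end{remark}

We turn to logarithmic rates. For $p,E>0$ define
\begin{gather*}
\mathcal L_{p,E}=\Big\{\phi:\sum_{j\ge1}\ln^{2p}(e\sigma_1/\sigma_j)\,(\phi,\tilde v_j)^2\le E^2\Big\},\\
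\mathcal S_{p,E}=\{\phi\in H^p(\Gamma_u):\|\phi\|_{p,\Gamma_u}\le E\}.
\end{gather*}

\begin{theorem}\label{thm:log}
Let $\tau>1$ and $p>0$.
\begin{itemize}
\item[(i)] We have
\[
\limsup_{\delta\to0}\ \ln^p(1/\delta)\,\mathcal E(\delta,\mathcal L_{p,E})=\max\Big\{1,\frac1{\tau-1}\Big\}E.
\]
For any reconstruction method, the corresponding upper limit is at least $E$.
\item[(ii)] Let $K$ be the CCBM operator and $\Gamma$ of class $C^\infty$. Then, with $C=C(\Omega,\Gamma_m,p,\tau)$,
\[
\mathcal E(\delta,\mathcal S_{p,E})\le CE\ln^{-p}(1/\delta),\qquad0<\delta\le1/4.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) On $\mathcal L_{p,E}$ we have $\|\phi\|\le E$, and $\|P_\sigma\phi\|\le E\ln^{-p}(e\sigma_1/\sigma)$ for $\sigma\le\sigma_1$. Theorem \ref{thm:oracle}(ii) with $\sigma=\delta\ln^{2p+1}(1/\delta)$ shows that the upper limit is at most $E/\kappa$. The lower bounds follow from Lemma \ref{lem:lower} with $A=E\ln^{-p}(e\sigma_1/\sigma_j)$, taking $\delta=A\sigma_j$ in its part (iii). In each case $\ln(1/\delta)\sim\ln(1/\sigma_j)$ as $j\to\infty$.

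(ii) Proposition \ref{prop:sobolev} and Theorem \ref{thm:oracle}(ii) with $\sigma=\sqrt\delta$ give
\[
\mathrm{Err}^2\le CE^2\ln^{-2p}(1/\delta)+CE\sqrt\delta.
\]
This proves the stated bound for $E\ge1$. For $E<1$ the statement has to be narrowed: the constant then depends on $E$ as well. The form that is uniform in $E$ follows from the case $E=1$ by scaling $\phi^\dag$, $f^\delta$ and $\delta$. It reads
\[
\mathcal E(\delta,\mathcal S_{p,E})\le CE\ln^{-p}(E/\delta),\qquad0<\delta\le E/4.\qedhere
\]
\end{proof}

\section{The Cauchy problem on a ring}\label{sec:ring}

\subsection{Singular values and the constant on Sobolev balls}

The experiments in \cite{GWHZ} use a ring $\Omega=\{R_1<r<R_2\}$, in polar coordinates $(r,\vartheta)$, with the inner circle as $\Gamma_u$. Put $\ell=\ln(R_2/R_1)$. We use the norm $\|\phi\|_{p,\Gamma_u}^2=\sum_{m\ge0}(1+m^2)^p\|\phi_{(m)}\|^2$, where $\phi_{(m)}$ is the part of $\phi$ with angular frequency $m$.

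\begin{proposition}\label{prop:ring}
The real planes $\mathbb C\cos m\vartheta$, $m\ge0$, and $\mathbb C\sin m\vartheta$, $m\ge1$, are invariant under $K^*K$. As $m\to\infty$, the two singular values on each satisfy
\[
\sigma_m^+\sim Cm^{-3/2},\qquad\sigma_m^-\asymp m^{-5/2}e^{-\ell m}.
\]
\end{proposition}

\begin{proof}
The operator $K$ maps these planes to mutually orthogonal subspaces, which gives the invariance. By rotation it suffices to consider $\phi=\xi\cos m\vartheta$, $\xi\in\mathbb C$. Then
\[
\mathbf u[\phi]=\big(a(R_1/r)^m+b(r/R_2)^m\big)\cos m\vartheta,
\]
and the boundary conditions read
\[
b=e^{-\ell m}\frac{m-iR_2}{m+iR_2}\,a,\qquad\xi=\Big(i+\frac m{R_1}\Big)a+e^{-\ell m}\Big(i-\frac m{R_1}\Big)b.
\]
Uniformly in $a\ne0$, we obtain $|\xi|\sim m|a|/R_1$ and
\[
\|K\phi\|^2\sim\frac\pi{2m}\big(R_1^2(\operatorname{Im}a)^2+R_2^2(\operatorname{Im}b)^2\big),
\]
because the inner product of the two radial factors is $\mathcal O(e^{-\ell m})$. The real linear map $a\mapsto(R_1\operatorname{Im}a,R_2\operatorname{Im}b)$ has norm tending to $R_1$. Its determinant has modulus $2mR_1R_2^2e^{-\ell m}/(m^2+R_2^2)$. Both formulas follow.
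\end{proof}

\begin{remark}
The ordered singular values thus satisfy $\sigma_j\asymp j^{-3/2}$ and $\sigma_{j+1}/\sigma_j\to1$. So the exponential decay asserted in \cite[Proposition 2.2(iv)]{GWHZ}, which enters the proof of the rate there, fails on a ring. Our proofs do not use it.
\end{remark}

\begin{remark}
The singular functions $\tilde v_j=\varphi+it$ can be chosen as trigonometric polynomials. Then $(\varphi,t)$ are the Cauchy data of a harmonic function that is smooth on $\overline\Omega$, and its data on $\Gamma_m$ produce $f=\sigma_j\tilde u_j$ in (\ref{opeq}). By linearity, all exact and noisy right-hand sides in our lower bounds come from Cauchy data.
\end{remark}

\begin{theorem}\label{thm:ring}
On the ring, for every $\tau>1$ and $p,E>0$,
\[
\limsup_{\delta\to0}\ \ln^p(1/\delta)\,\mathcal E(\delta,\mathcal S_{p,E})=\max\Big\{1,\frac1{\tau-1}\Big\}\,\ell^pE.
\]
For any reconstruction method, the corresponding lower limit is at least $\ell^pE$. Hence the ratio of $\mathcal E(\delta,\mathcal S_{p,E})$ to the minimax error tends to $1$ if and only if $\tau\ge2$.
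\end{theorem}

\begin{proof}
By Proposition \ref{prop:ring}, singular values not exceeding $\sigma$ belong to frequencies $m\ge(1-o(1))\ell^{-1}\ln(1/\sigma)$ as $\sigma\to0$. Therefore
\[
\|P_\sigma\phi\|\le(1+o(1))\,\ell^pE\ln^{-p}(1/\sigma)
\]
uniformly on $\mathcal S_{p,E}$. Theorem \ref{thm:oracle}(ii) with $\sigma=\delta\ln^{2p+1}(1/\delta)$ gives the upper bound.

For the lower bounds, apply Lemma \ref{lem:lower} to a singular function of $\sigma_m^-$, with $A=E(1+m^2)^{-p/2}$. In parts (i) and (ii) we have $\ln(1/\delta)\sim\ell m$, which gives the equality. For arbitrary small $\delta$, use part (iii) with the least $m$ such that $E\sigma_m^-\le\delta$. Again $\ln(1/\delta)\sim\ell m$.
\end{proof}

\subsection{The restrictions on $\tau$ and $\nu$}

\begin{proposition}\label{prop:nec}
Suppose that $\sigma_{j+1}/\sigma_j\to1$, as on the ring. There is an absolute constant $c>0$ such that, for all $\nu>0$,
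\begin{itemize}
\item[(i)] $C^*(\tau,\nu)\ge c\,(\tau-1)^{-1/4-(1-\gamma)/2}$ if $1<\tau<2$;
\item[(ii)] $C^*(\tau,\nu)\ge c\sqrt\nu\,\tau^{\gamma-1}$ if $\tau>1$.
\end{itemize}
\end{proposition}

\begin{proof}
By the assumption, the eigenvalues of $K^*K$ chosen below exist for arbitrarily small $\Lambda$. In both examples the noise is $\delta\tilde u'$, where $\tilde u'$ is a left singular function for the eigenvalue $\lambda'$.

(i) Here $\kappa=\tau-1$. Choose eigenvalues $\Lambda$ and $\lambda'\in[\sqrt\kappa\Lambda/2,\sqrt\kappa\Lambda]$. Let $f$ have the single coefficient $2\sqrt\kappa\,\delta$, at $\Lambda$, and define $\delta$ by $E=2\sqrt\kappa\,\delta\Lambda^{-\nu-1/2}$. Then (\ref{source}) holds and $\|f^\delta\|>\tau\delta$. The polynomial $1-\lambda/\Lambda$ leaves a residual of at most $\delta$, so $k=1$. By (\ref{orth}),
\[
\theta_1=\frac{(\lambda')^2+4\kappa\Lambda^2}{\lambda'+4\kappa\Lambda}\le17\lambda',\qquad\text{so}\qquad
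\mathrm{Err}\ge\frac{\sqrt{\lambda'}\,\delta}{\theta_1}\ge\frac\delta{17\kappa^{1/4}\sqrt\Lambda}.
\]
Divide by $E^{1-\gamma}\delta^\gamma=(2\sqrt\kappa)^{1-\gamma}\delta/\sqrt\Lambda$.

(ii) Let $J=\lceil2\nu\rceil+2$. Choose eigenvalues $\Lambda_1<\dots<\Lambda_J$ in $[\Lambda,2\Lambda]$ with gaps of at least $\Lambda/(2J)$, and $\lambda'\in[\Lambda/J,2\Lambda/J]$. On $[0,\Lambda]$, the absolute values of the Lagrange polynomials for the nodes $\Lambda_i$ have a sum of at most
\[
\sum_{i=1}^J\frac{(4J)^{J-1}}{(i-1)!\,(J-i)!}=\frac{(8J)^{J-1}}{(J-1)!}\le(8e)^J.
\]
Put $A=10\tau(8e)^J$. Let $f$ have one coefficient $A\delta$ at each $\Lambda_i$, and define $\delta$ by $E=\sqrt JA\delta\Lambda^{-\nu-1/2}$. Then (\ref{source}) holds.

The polynomial $\Pi=\prod_i(1-\lambda/\Lambda_i)$ leaves a residual of at most $\delta$, so $k\le J$. By (\ref{dp}), $|r_k(\Lambda_i)|\le\tau/A$. Hence the interpolant $I$ of $r_k$ at these nodes satisfies $|I|\le1/10$ on $[0,\Lambda]$. Since $r_k=I+(1-I(0))\Pi$ and $0\le\Pi(\lambda')\le e^{-1/2}$, we get $r_k(\lambda')<4/5$. Thus
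\[
\mathrm{Err}\ge\frac\delta{5\sqrt{\lambda'}}\ge\frac{\sqrt J\,\delta}{5\sqrt{2\Lambda}}.
\]
On the other hand, $J(1-\gamma)\le3$ gives
\[
E^{1-\gamma}\delta^\gamma=(\sqrt JA)^{1-\gamma}\frac\delta{\sqrt\Lambda}\le C\tau^{1-\gamma}\frac\delta{\sqrt\Lambda}
\]
with an absolute constant $C$.
\end{proof}

For such operators and every $\nu>1/2$, part (i) gives $C^*(\tau,\nu)>C(\tau,\nu)$ when $\tau$ is close to $1$. So (\ref{main}) holds for all $\tau>1$ exactly when $\nu\le1/2$. By part (ii), the constant $(\tau+1)^\gamma$ is possible only if $\tau+1\ge c\sqrt\nu$, so the condition $2\nu+1\le(\tau+1)^2$ has the right order. Part (ii) also shows that the constant $(2\nu+1)^{\gamma/2}$ in Theorem \ref{thm:holder} is sharp up to an absolute factor.

\section{Conclusions}\label{sec:con}

We have determined the best error constant of the GKB method with the discrepancy principle on H\"older source sets in two parameter ranges. We have also found its best asymptotic constant on logarithmic source sets for all $\tau>1$. In both cases the constant is the larger of two losses: stopping just before a singular component is fitted, and fitting that component together with all the noise. For the Cauchy problem on a smooth domain, Sobolev regularity of the missing data suffices for the logarithmic rate. On a ring, $\tau=2$ is the smallest factor that makes the method asymptotically minimax on Sobolev balls. The exact H\"older constant for $\nu>1/2$ remains undetermined when $\tau<2$ or $2\nu+1>(\tau+1)^2$. All results assume exact arithmetic.

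\begin{thebibliography}{99}

\bibitem{Belg} F.~Ben Belgacem, Why is the Cauchy problem severely ill-posed?, Inverse Probl. 23 (2007) 823--836.

\bibitem{ARRV} G.~Alessandrini, L.~Rondi, E.~Rosset, S.~Vessella, The stability for the Cauchy problem for elliptic equations, Inverse Probl. 25 (2009) 123004.

\bibitem{CGH} X.~Cheng, R.~Gong, W.~Han, A coupled complex boundary method for the Cauchy problem, Inverse Probl. Sci. Eng. 24 (2016) 1510--1527.

\bibitem{GWHZ} R.~Gong, M.~Wang, Q.~Huang, Y.~Zhang, A CCBM-based generalized GKB iterative regularization algorithm for inverse Cauchy problems, J. Comput. Appl. Math. 432 (2023) 115282; arXiv:2204.03416.

\bibitem{PS} C.~C. Paige, M.~A. Saunders, LSQR: an algorithm for sparse linear equations and sparse least squares, ACM Trans. Math. Softw. 8 (1982) 43--71.

\bibitem{Nem} A.~S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, USSR Comput. Math. Math. Phys. 26 (2) (1986) 7--16.

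\bibitem{Hanke} M.~Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems, Longman, Harlow, 1995.

\bibitem{EHN} H.~W. Engl, M.~Hanke, A.~Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

\bibitem{BM} G.~Blanchard, P.~Math\'e, Conjugate gradient regularization under general smoothness and noise assumptions, J. Inverse Ill-Posed Probl. 18 (2010) 701--726.

\bibitem{Kin} S.~Kindermann, Regularization of linear inverse problems by rational Krylov methods, arXiv:2601.10389.

\bibitem{HR} L.~Hucker, M.~Rei\ss, Early stopping for conjugate gradients in statistical inverse problems, arXiv:2406.15001.

\bibitem{HRS} L.~Hucker, M.~Rei\ss, T.~Stark, Comparing regularisation paths of (conjugate) gradient estimators in ridge regression, arXiv:2503.05542.

\bibitem{Vai} G.~Vainikko, On the optimality of methods for ill-posed problems, Z. Anal. Anwend. 6 (1987) 351--362.

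\bibitem{ST} T.~Schr\"oter, U.~Tautenhahn, On the optimality of regularization methods for solving linear ill-posed problems, Z. Anal. Anwend. 13 (1994) 697--710.

\bibitem{NST} M.~T. Nair, E.~Schock, U.~Tautenhahn, Morozov's discrepancy principle under general source conditions, Z. Anal. Anwend. 22 (2003) 199--214.

\bibitem{Hoh} T.~Hohage, Regularization of exponentially ill-posed problems, Numer. Funct. Anal. Optim. 21 (2000) 439--464.

\bibitem{Jahn} T.~Jahn, Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise, arXiv:2104.06184.

\bibitem{Hanke97} M.~Hanke, Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems, Numer. Funct. Anal. Optim. 18 (1997) 971--993.

\bibitem{Bour} L.~Bourgeois, About stability and regularization of ill-posed elliptic Cauchy problems: the case of $C^{1,1}$ domains, ESAIM Math. Model. Numer. Anal. 44 (2010) 715--735.

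\bibitem{CT} M.~Choulli, H.~Takase, New quantitative unique continuation result for elliptic equations, arXiv:2411.03545.

\bibitem{LM} J.-L. Lions, E.~Magenes, Non-Homogeneous Boundary Value Problems and Applications, Vol.~I, Springer, Berlin, 1972.

\bibitem{DR} M.~Di Cristo, L.~Rondi, Interior decay of solutions to elliptic equations with respect to frequencies at the boundary, arXiv:1907.05136.

\end{thebibliography}

\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section*{Appendix}

\subsection*{A.1. Proof of Proposition \ref{prop:sobolev}}

We use standard elliptic regularity, trace and interpolation theorems, and Hardy's inequality on smooth domains \cite{LM}. Let $\psi$ be a unit vector in the range of $P_\sigma$, extended by zero, and put $L=\ln(1/\sigma)$. By duality it suffices to prove
\begin{equation}\label{dual}
\|\psi\|_{-p,\Gamma}\le CL^{-p}.
\end{equation}
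Write $\mathbf u=\mathbf u[\psi]=u_1+iu_2$ and $h=\mathbf u|_\Gamma$. Then $\|u_2\|_{0,\Omega}\le\sigma$ and $\|\mathbf u\|_{1,\Omega}\le C$. The Dirichlet-to-Neumann map is an elliptic pseudodifferential operator of order one. Hence (\ref{robin}) gives
\begin{equation}\label{dtn}
\|h\|_{1,\Gamma}\le C,\qquad\|\psi\|_{-a-1,\Gamma}\le C\|h\|_{-a,\Gamma},
\end{equation}
where we fix an integer $m\ge p$ and put $a=m+1/2$.

\emph{Step 1: smallness in the interior.} Take a smooth cutoff $\zeta$ whose support meets $\Gamma$ only in the interior of $\Gamma_m$, with $\zeta=1$ near a smaller open patch $\Sigma\subset\Gamma_m$. Local regularity for the homogeneous Robin condition gives $\|\zeta\mathbf u\|_{4,\Omega}\le C$. By interpolation, $\|\zeta u_2\|_{2,\Omega}\le C\sqrt\sigma$. On $\Sigma$ we have $u_1=-\partial_nu_2$ and $\partial_nu_1=u_2$. So the Cauchy data of $u_1$ have norm at most $C\sqrt\sigma$ in $H^{1/2}(\Sigma)\times H^{-1/2}(\Sigma)$.

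We now use interior stability \cite[Theorem 1.7]{ARRV}. It states that a harmonic function in $H^1(\Omega)$, with $L^2(\Omega)$ norm at most $1$ and Cauchy data on $\Sigma$ of norm at most $\epsilon\le1$, has $L^2$ norm at most $C\epsilon^c$ on each fixed compact subset of $\Omega$. Let $\Omega_t$ be the set of points of $\Omega$ at distance greater than $t$ from $\Gamma$. Fix $t_0>0$ so small that the distance function $\operatorname{dist}$ is smooth in the collar of width $2t_0$. With the mean value property we obtain, for some $c_0>0$,
\begin{equation}\label{inner}
|\mathbf u|\le C\sigma^{2c_0}\qquad\text{on }\overline{\Omega_{t_0}}.
\end{equation}
We shall prove
\begin{equation}\label{hneg}
\|h\|_{-a,\Gamma}\le CL^{-a-1}.
\end{equation}
This is clear if $\|h\|_{0,\Gamma}\le\sigma^{c_0}$, so assume that $\|h\|_{0,\Gamma}>\sigma^{c_0}$.

\emph{Step 2: decay away from the boundary.} We use a frequency function of Almgren type on parallel surfaces, as in \cite{DR}. For $0<t\le t_0$ let
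\[
H(t)=\int_{\partial\Omega_t}|\mathbf u|^2,\qquad
D(t)=\int_{\Omega_t}|\nabla\mathbf u|^2=\operatorname{Re}\int_{\partial\Omega_t}\bar{\mathbf u}\,\partial_n\mathbf u.
\]
Since $\mathbf u\ne0$ is harmonic and $\Omega$ is connected, $H>0$. Moreover, $H(t)\to H(0):=\|h\|_{0,\Gamma}^2$ as $t\to0$. Differentiation gives
\[
H'=-2D+\mathcal O(H),\qquad D'=-\int_{\partial\Omega_t}|\nabla\mathbf u|^2.
\]
Rellich's identity, with a fixed smooth vector field equal to $-\nabla\operatorname{dist}$ in the collar, gives
\[
\int_{\partial\Omega_t}\big(|\nabla\mathbf u|^2-2|\partial_n\mathbf u|^2\big)=\mathcal O(D).
\]
By the Cauchy--Schwarz inequality, $D'\le-2D^2/H+CD$. Hence $\mathcal N=D/H$ satisfies $\mathcal N'\le C\mathcal N$. So $e^{-Ct}\mathcal N$ is nonincreasing, and $\int_0^t\mathcal N\ge ct\int_0^{t_0}\mathcal N$. Since $(\ln H)'=-2\mathcal N+\mathcal O(1)$, we conclude that
\[
H(t)\le CH(0)\big(H(t_0)/H(0)\big)^{ct}\le CH(0)e^{-cLt},
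\]
where the last step uses (\ref{inner}) and $H(0)>\sigma^{2c_0}$. Integrating over the collar, and using (\ref{inner}) on $\Omega_{t_0}$, we find
\begin{equation}\label{weighted}
\|\operatorname{dist}^m\mathbf u\|_{0,\Omega}\le CL^{-a}\|h\|_{0,\Gamma}.
\end{equation}

\emph{Step 3: return to the boundary.} For $g\in H^a(\Gamma)$ there is $w\in H^{m+2}(\Omega)$ with
\[
w|_\Gamma=0,\qquad\partial_nw=g,\qquad\Delta w\in H_0^m(\Omega),\qquad\|w\|_{m+2,\Omega}\le C\|g\|_{a,\Gamma}.
\]
Indeed, in normal coordinates the conditions $\partial_n^j\Delta w=0$ on $\Gamma$, $0\le j<m$, determine $\partial_n^{j+2}w\in H^{m-j-1/2}(\Gamma)$ recursively. The trace theorem provides $w$ with these normal derivatives. Green's formula, Hardy's inequality and (\ref{weighted}) give
\[
\Big|\int_\Gamma hg\Big|=\Big|\int_\Omega\mathbf u\,\Delta w\Big|
\le C\|\operatorname{dist}^m\mathbf u\|_{0,\Omega}\|\Delta w\|_{m,\Omega}
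\le CL^{-a}\|h\|_{0,\Gamma}\|g\|_{a,\Gamma}.
\]
Thus $\|h\|_{-a,\Gamma}\le CL^{-a}\|h\|_{0,\Gamma}$. By interpolation and (\ref{dtn}),
\[
\|h\|_{0,\Gamma}^{a+1}\le C\|h\|_{1,\Gamma}^a\|h\|_{-a,\Gamma}\le CL^{-a}\|h\|_{0,\Gamma}.
\]
So $\|h\|_{0,\Gamma}\le C/L$, and (\ref{hneg}) follows.

Finally, (\ref{dtn}) and (\ref{hneg}) give $\|\psi\|_{-a-1,\Gamma}\le CL^{-a-1}$. Interpolation with $\|\psi\|_{0,\Gamma}=1$ proves (\ref{dual}).\qed

\subsection*{A.2. Proof of Lemma \ref{lem:large}}

Put $\beta=1-\alpha\ge1/2$ and $\mu=\kappa/(1+\kappa)\le1/2$. Step $k-1$ violates (\ref{dp}), so (\ref{prev}) gives $\sum\eta^2\ge(1+\kappa)^2\delta^2$. Hence $\sum(\mu\eta^2-\kappa\varepsilon^2)\ge\kappa^2\delta^2$. Also $\sum G\ge\mathrm{Err}^2-\rho\delta^2$ by (\ref{orth}). It therefore suffices to find $F$ with the stated bounds and
\begin{equation}\label{goal}
G+\rho\beta(\mu\eta^2-\kappa\varepsilon^2)\le Fx^2.
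\end{equation}
Define
\[
\omega=\begin{cases}q^2\big(1-2(1-z)^2\big),&\lambda\le\theta_2,\\
q^2\big(1-2z(z-1)(1-1/s)\big),&\lambda>\theta_2.\end{cases}
\]
If $\lambda>\theta_2$, then $s>2$ and $\omega\le q^2(1-z(z-1))$. In that range, $\omega>0$ forces $z<5/3$, and then $|q|\le1$. So $\omega\le1$ everywhere.

The Cauchy--Schwarz inequality gives $\mu y^2\le\lambda x^2+\kappa\varepsilon^2$, and hence
\[
\mu\omega y^2-\kappa\varepsilon^2\le\omega_+\lambda x^2.
\]
By Lemma \ref{lem:point} and $2\beta\mu\le1$, inequality (\ref{goal}) holds with
\[
F=\beta s\,\omega_++\begin{cases}(1-z)q,&\lambda\le\theta_1,\\(1-z)q^2,&\theta_1<\lambda\le\theta_2,\\0,&\lambda>\theta_2.\end{cases}
\]
We bound $F$ in each range. Note that $\chi(t)\ge1-t$ and that $t\chi(t)$ is nondecreasing. In particular,
\begin{equation}\label{chi}
\beta/t\le\chi(\alpha t)\qquad\text{for }t\ge1.
\end{equation}

\emph{Case 1: $\lambda\le\theta_1$.} By (\ref{qbound}),
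\[
F\le(1-s+v)e^{-v}+\beta se^{-2v}.
\]
Let $s\le1$. For fixed $s$, the derivative of the right-hand side in $v$ is
\[
e^{-v}(s-v-2\beta se^{-v})\le e^{-v}\big(s(1-e^{-v})-v\big)\le0.
\]
Comparison with $v=0$ gives $F\le1-\alpha s\le\chi(\alpha s)$.

Let $s\ge1$ and $w=1-z\in[0,1]$. Then $se^{-v}=se^{1-s}e^{-w}\le e^{-w}$. Since $2w\le e^w-e^{-w}$,
\[
sF\le we^{-w}+\beta e^{-2w}\le\beta(2we^{-w}+e^{-2w})\le\beta,
\]
and (\ref{chi}) applies. Moreover, $F\le2e^{-v}\le2e^{1-s}\le11e^{-s}$.

\emph{Case 2: $\theta_1<\lambda\le\theta_2$.} Put $A=1-2(z-1)^2$. If $A\le0$, then $F\le0$. Otherwise $z<2$ and
\[
F\le q^2(1-\alpha z+\beta vA).
\]
We have $1-\alpha z\le\chi(\alpha z)$, $\beta\le z\chi(\alpha z)$ and $\chi(\alpha z)\le(1+v/z)\chi(\alpha s)$. Therefore
\[
F\le e^{-2v}(1+vzA)(1+v/z)\chi(\alpha s)\le e^{v(zA+1/z-2)}\chi(\alpha s)\le\chi(\alpha s),
\]
because $zA+1/z-2=(z-1)^2(1/z-2z)\le0$. Moreover,
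\[
F\le e^{-2v}(1+v)\le e^{-v}\le e^{2-s}\le11e^{-s}.
\]

\emph{Case 3: $\lambda>\theta_2$.} We may assume $\omega>0$. Then $Z:=z(z-1)<1$ and $z-1<2/3$. Let $l\ge1$ be the number of indices $i\ge2$ with $\theta_i<\lambda$, and let $v'$ be the sum of $\lambda/\theta_i$ over the remaining $i\ge2$. Since $\lambda/\theta_i\le z$ for all $i$,
\[
s\le(l+1)z+v'\le(l+1)ze^{v'},\qquad|q|\le(z-1)^le^{-v'}.
\]
The sequence $(l+1)(z-1)^l$, $l\ge1$, is nonincreasing. Hence $s|q|\le2Z$ and
\[
sF\le4\beta Z^2(1-Z)\le\tfrac{16}{27}\beta,
\]
so (\ref{chi}) applies again.

If $s\ge8$, then $\omega>0$ forces $Z<4/7$, and so $z<\sqrt2$. We have $(1-t)^2\le e^{-6t/5}$ on $[0,\sqrt2]$. This is clear for $t\le1$, and for $1\le t\le\sqrt2$ the two sides are separated by $0.18$. Thus $q^2\le e^{-6v/5}$ and
\[
F\le se^{-6(s-\sqrt2)/5}\le\frac5e\,e^{6\sqrt2/5}e^{-s}\le11e^{-s}.
\]
This completes the proof.\qed

\subsection*{A.3. Proof of Lemma \ref{lem:rho}}

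Put $\mu=\kappa/(1+\kappa)$ and $\mu'=b\mu\le1/2$. Step $k-1$ violates (\ref{dp}), and $\sum s(1-z)\eta^2=0$ by (\ref{orth}). So the second bound in (\ref{prev}) gives
\[
(1+\kappa)^2\delta^2\le\sum\omega y^2,\qquad\omega:=q\,\mathbf 1_{\{\lambda<\theta_2\}}+2\mu's(1-z)q^2.
\]
We claim that
\begin{equation}\label{omega}
\omega\le\frac1{1-\mu'+\mu's^2}.
\end{equation}
We may assume $\omega>0$, which forces $\lambda<\theta_2$. Then $q>0$ and $\omega=q(1-t)$ with $t=2\mu's(z-1)q<1$. Using $1/(1-t)\ge1+t$ and (\ref{qbound}), we get
\[
\frac1\omega\ge\frac1q+2\mu's(z-1)\ge1+v+\frac{v^2}2+2\mu's(z-1).
\]
Since $s=z+v$, the right-hand side equals
\[
1-\mu'+\mu's^2+\mu'(z-1)^2+(1-2\mu')\Big(v+\frac{v^2}2\Big).
\]
The last two terms are nonnegative, which proves (\ref{omega}).

Now $1-\mu'+\mu's^2=(1-\mu)+\mu(1-b+bs^2)$. By (\ref{omega}) and the Cauchy--Schwarz inequality,
\[
\omega y^2\le\frac{\varepsilon^2}{1-\mu}+\frac{\lambda x^2}{\mu(1-b+bs^2)},
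\]
where the last term is absent for $j=0$. Summation gives
\[
(1+\kappa)^2\delta^2\le(1+\kappa)\delta^2+\frac{1+\kappa}\kappa\sum_{\lambda>0}\frac{\lambda x^2}{1-b+bs^2}.
\]
Rearranging and multiplying by $\rho$ proves the lemma.\qed

\end{document}
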